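\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hel}{\mathfrak{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\Log}{Log}

\title{Unconstrained Nonparametric Maximum Likelihood Is Minimax Optimal for Mixture of Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonparametric maximum likelihood estimator (NPMLE) for mixtures of linear regressions in $\R^p$ with known noise level. Jiang and Guntuboyina bounded its squared Hellinger risk by $O((\log n)^{p+1}/n)$ when the likelihood is maximized over distributions on a known ball, and asked what happens without this constraint. We show that, for bounded covariates and a compactly supported true mixing distribution, the unconstrained NPMLE has risk $O((\log n/\log\log n)^p/n)$. This is the minimax rate. The bound holds uniformly over fixed and random designs, however degenerate, and it extends to approximate maximizers. A second bound drops all assumptions on the covariates and the mixing distribution, and depends only on the tails of the response.
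\end{abstract}

\section{Introduction}

In a mixture of linear regressions, each observation has its own coefficient vector. At covariate value $x\in\R^p$ the response is $Y=x^\top\beta+\sigma\varepsilon$, where $\beta\sim G^*$ is independent of $\varepsilon\sim N(0,1)$. Writing $\phi$ for the standard normal density, the conditional density of $Y$ is $f^{G^*}_x$, where
\[
f_x^G(y):=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta).
\]
We take $\sigma$ to be known and $G^*$ to be unknown. Given independent observations $(x_i,y_i)$, $1\le i\le n$, and a Borel set $K\subseteq\R^p$, the NPMLE of \citet{KW} maximizes
\[
L_n(G):=\sum_{i=1}^n\log f^G_{x_i}(y_i)
\]
over all probability measures $G$ on $K$.

\citet[Theorems 2 and 3]{JG} analyzed this estimator when the covariates are bounded and $K$ is a ball containing the support of $G^*$. They obtained a squared Hellinger risk of order $(\log n)^{p+1}/n$, with a bound that grows with the radius of $K$. The choice $K=\R^p$ needs no knowledge of $G^*$, and they list its accuracy as an unresolved question in their Section 5.2.

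For Gaussian location mixtures, the corresponding passage to $K=\R^p$ is routine, because the NPMLE is supported on the convex hull of the data. Regression offers no such localization. An observation constrains $\beta$ in one direction only, so an arbitrarily large coefficient vector can fit any observation whose covariate is nearly orthogonal to it.

This paper answers the question, with a faster rate than the one asked about. For every $K$ that carries $G^*$, including $\R^p$, the risk is of order at most $(\log n/\log\log n)^p/n$, and no estimator has a better worst-case rate. We also obtain near-parametric rates when $K$, $G^*$ and the covariates are all unbounded.

Section~\ref{sec:exist} specifies the estimators. Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:disc} describes what remains open. All proofs are in Appendix~\ref{sec:proofs}.

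\section{Existence and Approximate Maximization}\label{sec:exist}

A maximizer exists when $K$ is compact and when $K=\R^p$ \citep[Theorem 1]{JG}. It need not be unique, and algorithms compute it only approximately. For $q\ge0$, we call a measurable estimator $\hat G$ a \emph{$q$-approximate NPMLE over $K$} if
\begin{equation}\label{eq:approx}
\hat G(K)=1\qquad\text{and}\qquad L_n(\hat G)\ge\sup_{G(K)=1}L_n(G)-q .
\end{equation}
Our results apply to every such estimator. Exact maximizers correspond to $q=0$.

\section{Theoretical Accuracy Results}\label{sec:results}

We treat fixed and random designs together. The pairs $(x_i,y_i)$ are independent, $x_i$ has an arbitrary law $\mu_i$, and $y_i$ has density $f^{G^*}_{x_i}$ given $x_i$. With $\bar\mu:=n^{-1}\sum_i\mu_i$, the loss is
\[
\Hel_n^2(G,G^*):=\iint\Big(\sqrt{f^G_x(y)}-\sqrt{f^{G^*}_x(y)}\Big)^2dy\,d\bar\mu(x).
\]
This is the fixed design loss of \citet{JG} when the $\mu_i$ are point masses, and their random design loss when the $\mu_i$ coincide. Let $\Log x:=\max(\log x,1)$ and
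\[
D_n:=\Big(\frac{\log n}{\Log\log n}\Big)^p .
\]

\begin{theorem}[Accuracy without a support constraint]\label{thm:main}
Let $n\ge3$. Suppose $G^*\{\|\beta\|\le R\}=1$ and $\bar\mu\{\|x\|\le B\}=1$, and put $M:=BR/\sigma$. Let $K$ be any Borel set with $G^*(K)=1$, for example $K=\R^p$, and let $\hat G$ satisfy \eqref{eq:approx}. There is a constant $C_p$ depending only on $p$ such that
\[
\PP\Big\{\Hel_n^2(\hat G,G^*)\ge C_p\,\frac{D_n+M^{8p+8}+q+t}{n}\Big\}\le e^{-t}\qquad\text{for every }t\ge0,
\]
and $\E\,\Hel_n^2(\hat G,G^*)\le C_p(D_n+M^{8p+8}+q)/n$.
\end{theorem}

The design may be rank deficient, arbitrarily ill conditioned, and dependent on $n$. For fixed $M$, the bound improves on that of \citet{JG} by a factor of order $\log n\,(\log\log n)^p$.

The next result has no boundedness assumptions. Define
\[
D(n,T):=\begin{cases}T\,\log n\,\log T,&p=1,\\ T^2\log n\,\Log\log n,&p=2,\\ T^p(\log n)^{p/2},&p\ge3.\end{cases}
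\]

\begin{theorem}[Accuracy for unbounded coefficients and covariates]\label{thm:general}
Let $n\ge3$, and let $G^*$ and $\mu_1,\dots,\mu_n$ be arbitrary. Let $G^*(K)=1$ and let $\hat G$ satisfy \eqref{eq:approx}. For $T\ge4\sqrt{\log n}$, put
\[
\epsilon_n^2:=\frac{D(n,T)+q}{n}+\frac1n\sum_{i=1}^n\PP\{|y_i|>\sigma T\}.
\]
Then $\PP\{\Hel_n^2(\hat G,G^*)\ge C_p(\epsilon_n^2+t/n)\}\le e^{-t}$ for every $t\ge0$, and $\E\,\Hel_n^2(\hat G,G^*)\le C_p\epsilon_n^2$.
\end{theorem}

For example, let $p\ge3$ and $q=0$. Bounded covariates and sub-Gaussian $G^*$ give the rate $(\log n)^p/n$. Sub-Gaussian covariates and sub-Gaussian $G^*$ give $(\log n)^{3p/2}/n$. In the setting of Theorem~\ref{thm:main}, the choice $T=M+4\sqrt{\log n}$ gives $\{(\log n)^p+M^p(\log n)^{p/2}\}/n$, which is the better bound for large $M$.

We complement Theorem~\ref{thm:main} with a lower bound of a standard type.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
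Fix $p$, $R>0$, $\sigma>0$ and a cube $Q\subset\R^p$. Let the $x_i$ be i.i.d.\ from a fixed law whose density is bounded away from zero on $Q$. There is $c>0$ such that, for all large $n$,
\[
\inf_{\tilde G}\ \sup_{G^*\{\|\beta\|\le R\}=1}\E\,\Hel_n^2(\tilde G,G^*)\ge c\,D_n/n,
\]
where the infimum is over all estimators. The same bound holds for a suitable fixed design in $Q$.
\end{theorem}

\noindent\textbf{Relation to Existing Results:}
The closest results are those of \citet{JG}. Their proof adapts the sup-norm entropy method of \citet{GV}, \citet{Zhang} and \citet{SG}. That entropy is infinite for $K=\R^p$: the conditional densities with $\beta=(3^j,0,\dots,0)$, $j\ge1$, are uniformly separated in sup-norm over $\{\|x\|\le1\}\times\R$. For mixtures of logistic regressions, \citet{LZB} allow unbounded $G^*$ but constrain the estimator to a growing ball.

Sharp rates have recently been found for Gaussian location mixtures. In one dimension with bounded means, \citet{CW} show that the minimax rate is $\log n/(n\log\log n)$, matching a lower bound of \citet{PW}, and that the constrained NPMLE attains $\log n/n$. For sub-Gaussian means, the unconstrained NPMLE attains the minimax rate $(\log n)^d/n$. This is due to \citet{HM} for $d=1$ and \citet{WL} for $d\ge2$, and the latter proof uses the convex hull property mentioned above. Our model with $p=1$ and $x_i\ne0$ is a heteroscedastic location mixture. The bounds of \citet{SGS} for that model depend on both the smallest and the largest variance, whereas Theorem~\ref{thm:main} needs no upper bound on the variances.

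Our proofs rest on the following observation. A coefficient vector that predicts a huge response at many design points can receive little mass from any $G$ with small Hellinger error. The remaining coefficient vectors form a bounded problem after a linear change of coordinates, once a few design points are removed. This splits the design into layers (Lemma~\ref{lem:layers}). To reach the exact rate, we control distant coefficients through the mass they put in the tails (Lemma~\ref{lem:tail}), and intermediate coefficients through a low-dimensional approximation with small relative error (Lemma~\ref{lem:relative}).

Several ingredients are borrowed. The midpoint argument in Lemma~\ref{lem:reduce} is that of \citet{vdG}. Lemma~\ref{lem:decomp} combines a local maximal inequality in the style of \citet{GK} with a volume comparison modeled on \citet[Theorem 2]{CLMQZ}. The maximal-volume basis in Lemma~\ref{lem:layers} is Auerbach's device. Polynomial approximation in Hellinger neighborhoods of Gaussian mixtures appears in \citet{CW} and, with Hermite polynomials, in \citet{HSW}. The counting step in Lemma~\ref{lem:relative} uses the monotonicity idea of \citet{Minty} and \citet{Dudley}. The partition in Section~\ref{sec:pfgeneral} is the one used for hierarchical matrices \citep{Hack}. Theorem~\ref{thm:lower} follows the perturbation approach of \citet{PW} and \citet{KG}.

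\section{Discussion}\label{sec:disc}

The constraint $K$ can be dropped without losing the minimax rate. The following questions remain unresolved here.

\noindent\textbf{Constants:} The constant $C_p$ in Theorem~\ref{thm:main} is very large, and the exponent $8p+8$ has not been optimized. The theorem identifies the rate only when $M^{8p+8}=O(D_n)$.

\noindent\textbf{Unbounded models:} We have no matching lower bound for Theorem~\ref{thm:general}. In particular, we do not know whether the additional logarithmic factors for $p\le2$ are needed.

\noindent\textbf{Unknown noise level:} Our arguments use the convexity of the model, which is lost when $\sigma$ is estimated as well.

\begin{thebibliography}{99}\small
\bibitem[Chen and Wu(2026)]{CW} Chen, J. and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\bibitem[Compton et al.(2026)]{CLMQZ} Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
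\bibitem[Dudley(1974)]{Dudley} Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 227--236.
\bibitem[Ghosal and van der Vaart(2001)]{GV} Ghosal, S. and A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\bibitem[Gin\'e and Koltchinskii(2006)]{GK} Gin\'e, E. and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34, 1143--1216.
\bibitem[Hackbusch(1999)]{Hack} Hackbusch, W. (1999). A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. \emph{Computing} 62, 89--108.
\bibitem[Han et al.(2026)]{HSW} Han, Y., Y. Shen, and Y. Wu (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
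\bibitem[Hundrieser and Manole(2026)]{HM} Hundrieser, S. and T. Manole (2026). Preprint; Theorem 1.1(i), as reported by Wang and Li (2026).
\bibitem[Jiang and Guntuboyina(2021)]{JG} Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816, revised version.
\bibitem[Kiefer and Wolfowitz(1956)]{KW} Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.
\bibitem[Kim and Guntuboyina(2022)]{KG} Kim, A. K. H. and A. Guntuboyina (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. \emph{Electron. J. Stat.} 16, 1461--1484.
\bibitem[Klein and Rio(2005)]{KR} Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.
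\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Li et al.(2026)]{LZB} Li, M., P. Zhang, and X. Bing (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
\bibitem[Minty(1962)]{Minty} Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.
\bibitem[Polyanskiy and Wu(2021)]{PW} Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\bibitem[Saha and Guntuboyina(2020)]{SG} Saha, S. and A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 738--762.
\bibitem[Soloff et al.(2025)]{SGS} Soloff, J. A., A. Guntuboyina, and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. B} 87, 1--32.
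\bibitem[van de Geer(1996)]{vdG} van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. \emph{J. Nonparametr. Stat.} 6, 293--310.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang and Li(2026)]{WL} Wang, X. and Z. Li (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
\bibitem[Zhang(2009)]{Zhang} Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Notation and Two Complexity Bounds}

Dividing $x_i$ and $y_i$ by $\sigma$, we assume $\sigma=1$. Constants $C,c$ depend only on $p$ unless stated otherwise. We use symmetrization, contraction, Gaussian concentration, and the inequalities of Dudley, Sudakov and Sudakov--Fernique in their standard forms \citep{LT}. Suprema of processes are taken over countable dense subfamilies.

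Write $z_i=(x_i,y_i)$, $f^G(x,y)=f^G_x(y)$, $f^*=f^{G^*}$ and $f^\beta(x,y)=\phi(y-x^\top\beta)$. Let $\lambda=\sum_i\mu_i$ and $d\nu=f^*\,dy\,d\lambda$. Thus $\nu h:=\int h\,d\nu=\E\sum_ih(z_i)$, and $\nu$ has mass $n$. Put
\[
u^G=\frac{f^G}{f^*},\qquad u^\beta=\frac{f^\beta}{f^*},\qquad\Delta(G)=\nu(\sqrt{u^G}-1)^2=n\Hel_n^2(G,G^*),\qquad\psi(u)=\frac{u-1}{u+1}.
\]
We have $\psi(u)=\frac{u-1}2-\frac{(u-1)^2}{2(u+1)}$, and $\frac{(u-1)^2}{u+1}$ lies between $(\sqrt u-1)^2$ and $2(\sqrt u-1)^2$. Also $u\le2+2(\sqrt u-1)^2$. Hence, for every Borel set $Z$,
\begin{equation}\label{eq:basic}
\nu\psi(u^G)\le-\tfrac12\Delta(G),\qquad\nu\psi(u^G)^2\le2\Delta(G),\qquad\int_Zu^G\,d\nu\le2\nu(Z)+2\Delta(G).
\end{equation}

For a class $\mathcal F$ of functions, let $\Gamma(\mathcal F)=\E\sup_{h\in\mathcal F}\sum_ig_ih(z_i)$, where the $g_i$ are independent standard normal variables independent of the data. Fix a large radius $R_0$, with $R_0\ge R$ in the setting of Theorem~\ref{thm:main}. \emph{No bound below depends on $R_0$.} For $s\ge1$, let $\mathcal G(s)$ be the set of probability measures $G$ on $\{\|\beta\|\le R_0\}$ with $\Delta(G)\le s$. For a Borel set $X\subseteq\R^p$, let
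\[
\Gamma_X(s)=\Gamma\big(\{\psi(u^G)\one\{x\in X\}:G\in\mathcal G(s)\}\big).
\]
This quantity is subadditive over disjoint sets $X$. Since $|\psi|\le1$, deleting a set $Z$ from the sample space changes it by at most $\nu(Z)$.

\begin{proposition}\label{prop:general}
For every $\eta\in(0,1)$ there is $C_\eta$, depending only on $p$ and $\eta$, with the following property. If $\lambda(X)\le N$, $N\ge3$ and $T\ge4\sqrt{\log N}$, then $\Gamma_X(s)\le\eta s$ for all
$s\ge C_\eta\,[D(N,T)+\nu\{x\in X,|y|>T\}]$.
\end{proposition}

\begin{proposition}\label{prop:step}
There is $\ell_0=\ell_0(p)$ such that the following holds in the setting of Theorem~\ref{thm:main}. If $\lambda(X)\le N$ and $\ell:=\log N\ge\max(\ell_0,M^8)$, then there is $X'\subseteq X$ with $\lambda(X')\le N^{9/10}$ and
\[
\Gamma_{X\setminus X'}(s)\le C\big(\sqrt{D_Ns}+s\,\ell^{-1/50}\big)\qquad\text{for all }s\ge D_N.
\]
\end{proposition}

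These are proved in Sections~\ref{sec:tools}--\ref{sec:inner}.

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}

\begin{lemma}\label{lem:reduce}
Let $s_0\ge1$. Suppose that $\Gamma_{\R^p}(s)\le s/50$ for all $s\ge s_0$ and all large $R_0$. Then $\PP\{\Delta(\hat G)\ge C(s_0+q+t)\}\le e^{-t}$ for $t\ge0$.
\end{lemma}

\begin{proof}
Compare $\hat G$ with $(\hat G+G^*)/2$ in \eqref{eq:approx}. Since $\log\frac{2u}{u+1}=\log(1+\psi(u))\le\psi(u)$, we get $\sum_i\psi(u^{\hat G}(z_i))\ge-q$. Let
\[
Y_s=\sup_{G:\,\Delta(G)<s}\Big\{\sum_i\psi(u^G(z_i))-\nu\psi(u^G)\Big\},
\]
where $G$ ranges over all probability measures on $\R^p$. Both $\Delta$ and the expression in braces are weakly continuous in $G$. The supremum may therefore be restricted to a countable family of finitely supported measures. Symmetrizing and letting $R_0\to\infty$ gives $\E Y_s\le\sqrt{2\pi}\,s/50\le s/16$ for $s\ge s_0$.

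By \citet[Theorem 1.1]{KR}, a countable supremum $Y$ of sums of independent centered terms bounded by one, each sum having variance at most $v$, satisfies $\PP\{Y\ge\E Y+r\}\le\exp\{-r^2/(2v+4\E Y+3r)\}$. Applying this to $Y_s/2$ and using \eqref{eq:basic} gives $\PP\{Y_s\ge s/8\}\le e^{-cs}$. If $s/2\le\Delta(\hat G)<s$ and $s\ge8q$, then $Y_s\ge s/4-q\ge s/8$. A union bound over dyadic values of $s$ finishes the proof.
\end{proof}

Theorem~\ref{thm:general} follows from Lemma~\ref{lem:reduce} and Proposition~\ref{prop:general} with $X=\R^p$, $N=n$ and $\eta=1/50$. In both theorems, the bound in expectation follows by integrating the tail bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_*=\max(\ell_1,M^8)$, where $\ell_1\ge\max(\ell_0,e^2)$ will depend only on $p$. Put $N_j=n^{(9/10)^j}$. Apply Proposition~\ref{prop:step} to $\R^p$ with $N=N_0$, then to the resulting set $X'$ with $N=N_1$, and continue as long as $\log N_j\ge\ell_*$. This leaves a set $X_*$ with $\lambda(X_*)\le e^{\ell_*}$.

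Since $\sqrt\ell/\log\ell$ increases for $\ell\ge e^2$, we have $D_{N_j}\le(9/10)^{jp/2}D_n$ at each step. Summing two geometric series gives
\[
\Gamma_{\R^p}(s)\le C\sqrt{D_ns}+Cs\,\ell_1^{-1/50}+\Gamma_{X_*}(s)\qquad(s\ge D_n).
\]
The first term is at most $s/150$ for $s\ge CD_n$. So is the second, if $\ell_1$ is large. For the third, use Proposition~\ref{prop:general} with $N=e^{\ell_*}$ and $T=4\sqrt{\ell_*}$. As $M\le\sqrt{\ell_*}$, we have $\nu\{x\in X_*,|y|>T\}\le1$. Also $D(N,T)\le C\ell_*^{p+1}$. So the third term is at most $s/150$ for $s\ge C(1+M^{8p+8})$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\He_j(y)=\E(y+\mathrm ig)^j$, $g\sim N(0,1)$, be the Hermite polynomials. They satisfy
\begin{equation}\label{eq:hermite}
\int\He_j(y)\phi(y-\theta)\,dy=\theta^j,\qquad\int\He_j\He_l\,\phi=j!\,\one\{j=l\},\qquad\He_j(y)^2\le\E(y^2+g^2)^j.
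\end{equation}
In this subsection only, constants may also depend on $R$, $Q$ and the design density.

Let $m=\lfloor\log n/(4\log\log n)\rfloor$. For the fixed design, spread the $n$ points as evenly as possible over the regular grid of $(m+1)^p$ points of $Q$. Let $G_0$ be uniform on a cube inside $\{\|\beta\|\le R\}$. For a polynomial of degree at most $m$, the sum of the absolute values of its coefficients is at most $C^m$ times its norm in $L^2(G_0)$, and at most $C^m$ times its norm in $L^2(\bar\mu|_Q)$. This follows from the Legendre expansion, or from Lagrange interpolation in the case of the grid.

Let $\mathcal P$ be the space of polynomials $h$ of degree at most $m$ with $\int h\,dG_0=0$. Its dimension is $d\ge cD_n$. Put $f_h=\int f^\beta h(\beta)\,dG_0$ and $\|h\|_*^2=\iint f_h^2/f^{G_0}\,dy\,d\bar\mu$. For $j\le m$, the polynomial $x\mapsto\int\He_jf_h\,dy=\int(x^\top\beta)^jh\,dG_0$ has $L^2(\bar\mu|_Q)$ norm at most $(Cm)^{m/2}\|h\|_*$, by Cauchy--Schwarz and \eqref{eq:hermite}. Reading off its coefficients, every moment of $h\,dG_0$ of order at most $m$ is bounded by $(Cm)^{m/2}\|h\|_*$. Expanding one factor of $h$ in $\int h^2dG_0$ into monomials now gives
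\[
\sup_{\operatorname{supp}G_0}|h|\le C^m\|h\|_{L^2(G_0)}\le(Cm)^{m/2}\|h\|_*\le n^{1/4}\|h\|_* .
\]

Let $r^2=d/(100n)$. The ball $\{\|h\|_*\le r\}$ contains $2^d$ points at mutual distance at least $r/2$. For large $n$ they satisfy $|h|\le1/2$ on the support of $G_0$. The probability measures $(1+h)G_0$ therefore give densities between $f^{G_0}/2$ and $3f^{G_0}/2$. Their pairwise losses $\Hel_n^2$ are at least $r^2/24$, and the Kullback--Leibler divergences between the laws of the samples are at most $8nr^2=0.08d$. Fano's inequality gives the result. \qed

\subsection{An Empirical Process Bound and a Layering of the Design}\label{sec:tools}

Let $\rho(a)=a^2$ for $|a|\le1$ and $\rho(a)=2|a|-1$ otherwise. This function is convex. It satisfies $\rho(a+a')\le2\rho(a)+2\rho(a')$, and $\rho(u-1)\le C(\sqrt u-1)^2$ for $u\ge0$.

\begin{lemma}\label{lem:decomp}
Suppose that on a set $Z$, every $u^G$ with $G\in\mathcal G(s)$ can be written as $v+h+\xi$, where:
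\begin{enumerate}
\item[(a)] $v$ lies in a fixed linear space $V$ of dimension at most $d$, with $d\ge1$.
\item[(b)] $h$ is a mixture, of total weight at most $\Lambda$, of members of a fixed class $\mathcal H$. Each $h'\in\mathcal H$ has the form $wu^\beta\one_{Z'}$, where $w>0$ and $Z'$ is one of $J$ fixed sets, and satisfies $\nu\min(h'^2,1)\le\alpha$. The envelope $F=\sup_{h'\in\mathcal H}h'$ satisfies $\nu\min(F^2,1)\le\bar\alpha$.
\item[(c)] $\xi$ lies in a fixed class $\mathcal E$, and $\nu\rho(\xi)\le s$.
\end{enumerate}
Put $b=\log(3+J+\bar\alpha)$ and $d'=d+\Lambda^2b(\alpha+b)/s$. Then
\[
\Gamma\big(\{\psi(u^G)\one_Z:G\in\mathcal G(s)\}\big)\le\bar\alpha+C\big\{\sqrt{d's}+d'+\Gamma(\mathcal E)\big\}.
\]
\end{lemma}

\begin{proof}
Delete $\{F>1\}$ from $Z$, at a cost of at most $\bar\alpha$, and multiply all functions by the indicator of the remaining set. This does not increase $\Gamma(\mathcal E)$. Adjoin $0$ to $\mathcal H$, and put $W=\Lambda\sqrt{b(\alpha+b)}$. By symmetrization and contraction, any class $\mathcal F$ bounded by one satisfies
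\begin{equation}\label{eq:self}
\E\sup_{h\in\mathcal F}\sum_ih(z_i)^2\le\sup_{h\in\mathcal F}\nu h^2+C\,\Gamma(\mathcal F).
\end{equation}

\emph{Step 1: the mixture part.} The function $\log(wf^\beta)$ is a quadratic polynomial in $(x,y)$. So $\mathcal H$ is a union of $J$ VC-subgraph classes of index at most $C$. Its covering number at radius $r$ in $L^2(Q)$ is at most $CJ(1+\|F\|_Q/r)^C$, for every finite measure $Q$ \citep[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{VW}. By Dudley's bound, its Gaussian width in $L^2(Q)$ is at most
\[
C\big(1+\sup_{h'\in\mathcal H}\|h'\|_Q\big)\sqrt{\log(3+J+\|F\|_Q^2)} .
\]
Take $Q=\sum_i\delta_{z_i}$. Cauchy--Schwarz, Jensen and \eqref{eq:self} give $\Gamma(\mathcal H)\le C\sqrt{b(1+\alpha+\Gamma(\mathcal H))}$, so $\Lambda\Gamma(\mathcal H)\le CW$.

Now take $Q=\nu$. The set of possible $h$ has Gaussian width at most $CW$ in $L^2(\nu)$. By Sudakov's inequality it splits into $\exp(CW^2/s)$ parts of diameter at most $\sqrt s$. If two measures in $\mathcal G(s)$ have their $h$ in the same part, then their components $v,v'$ satisfy $\nu\rho(v-v')\le Cs$. Hence $\exp(CW^2/s)$ translates of $\mathcal B=\{v\in V:\nu\rho(v)\le Cs\}$ cover all possible $v$.

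\emph{Step 2: the linear part.} Modulo null functions, $\mathcal B$ is a symmetric convex body in its span. Let $\hat s$ be $s$ plus twice the average of $\sum_i\rho(v(z_i))$ over $v$ uniform in $\mathcal B$. Then $\E\hat s\le Cs$. By Markov's inequality, the symmetric convex set
\[
\hat{\mathcal B}=\Big\{v\in\mathcal B:\sum_i\rho(v(z_i))\le\hat s\Big\}
\]
has at least half the volume of $\mathcal B$. Comparing volumes, $2\cdot3^d$ translates of $\hat{\mathcal B}$ cover $\mathcal B$. Given the data, we can therefore split $\mathcal G(s)$ into at most $e^{Cd'}$ pieces, on each of which $v$ stays in one translate of $\hat{\mathcal B}$.

Let $\mathsf d(v,v')^2=\sum_i\min\{(v(z_i)-v'(z_i))^2,1\}$. For $r\le1$, the set $\hat{\mathcal B}$ is covered by $(3/r)^d$ translates of $r\hat{\mathcal B}$. Each has $\mathsf d$-radius at most $\sqrt{r\hat s}$, by convexity of $\rho$. Let $\mathsf W_i$ be independent centered Gaussian processes on $\R$ with covariance $e^{-(a-a')^2}$. The canonical metric of $v\mapsto\sum_i\mathsf W_i(v(z_i))$ is equivalent to $\mathsf d$. By Dudley's bound, its expected supremum over a piece is at most $C\sqrt{d\hat s}$.

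\emph{Step 3: combination.} We have
\[
|\psi(u)-\psi(u')|\le2\{\min(|v-v'|,1)+|h-h'|+|\xi-\xi'|\}.
\]
Given the data, Sudakov--Fernique bounds the expected supremum of $\sum_ig_i\psi(u^G(z_i))\one_Z(z_i)$ over any piece by $C$ times the sum of $\sqrt{d\hat s}$ and the empirical Gaussian widths of $\Lambda\mathcal H$ and $\mathcal E$. By Gaussian concentration, maximizing over the pieces adds at most $C\hat\sigma\sqrt{d'}$, where $\hat\sigma^2=\sup_G\sum_i\psi(u^G(z_i))^2\one_Z(z_i)$. Let $\Gamma_0$ be the complexity being bounded. Taking expectations and using \eqref{eq:basic} and \eqref{eq:self},
\[
\Gamma_0\le C\big\{\sqrt{ds}+W+\Gamma(\mathcal E)+\sqrt{d'(s+\Gamma_0)}\big\}.
\]
Since $W\le\sqrt{d's}$, solving for $\Gamma_0$ proves the lemma.
\end{proof}

We now define the layers. Fix a set $X$, numbers $a_0>0$ and $\kappa>1$, and an integer $J\ge1$ with $a_0\kappa^J\ge\lambda(X)$. Let $a_k=a_0\kappa^k$ and $E_J=X$. For $0\le k<J$, put
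\begin{gather*}
S_k=\big\{\beta:\|\beta\|\le R_0,\ \lambda\{x\in X:|x^\top\beta|>1\}\le a_k\big\},\\
E_k=\big\{x\in X:\sup_{\beta\in S_k}|x^\top\beta|>p\big\},\qquad X_k=E_{k+1}\setminus E_k .
\end{gather*}
The sets $S_k$ and $E_k$ increase with $k$, and the layers $X_k$ partition $X\setminus E_0$. Given $T\ge1$, split $f^G=f^{\rm in}+f^{\rm out}$ on $(X\setminus E_0)\times\R$, where
\begin{equation}\label{eq:split}
f^{\rm in}=\sum_k\one\{x\in X_k\}\int_{TS_k}f^\beta\,dG,\qquad f^{\rm out}=\sum_k\one\{x\in X_k\}\int_{(TS_k)^c}f^\beta\,dG .
\end{equation}

\begin{lemma}\label{lem:layers}
For $0\le k<J$ the following hold.
\begin{enumerate}
\item[(i)] $\lambda(E_k)\le pa_k$ and $\lambda(X_k)\le p\kappa a_k$.
\item[(ii)] There are linear maps $x\mapsto\tilde x$ on $\R^p$ and $\beta\mapsto\tilde\beta$ on the span of $S_k$, with values in $\R^p$, such that $x^\top\beta=\tilde x^\top\tilde\beta$, $\|\tilde x\|\le1$ on $X\setminus E_k$, and $\|\tilde\beta\|\le p^2$ on $S_k$.
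\item[(iii)] Suppose $\nu\{x\in X,|y|>T\}\le s$ and $G\in\mathcal G(s)$. Then $G((TS_k)^c)\le8s/a_k$. If $\kappa\ge2$, then also $\sum_ka_kG((TS_k)^c)\le16s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fatou's lemma $S_k$ is compact. Among the bases of its span contained in $S_k$, choose one, $(b_j)$, of maximal volume. By Cramer's rule every $\beta\in S_k$ equals $\sum_jc_jb_j$ with $|c_j|\le1$. If $x\in E_k$, then $|x^\top b_j|>1$ for some $j$. This proves (i). For (ii), take $\tilde x=p^{-3/2}(x^\top b_j)_j$ and $\tilde\beta=p^{3/2}(c_j)_j$, padded with zeros.

For (iii), let $\mathfrak n(\beta)=\lambda\{x\in X:|x^\top\beta|>T\}$. A normal variable with mean outside $[-T,T]$ falls outside this interval with probability at least $1/2$. So \eqref{eq:basic} gives
\[
\int\mathfrak n\,dG\le2\int_{x\in X,\,|y|>T}u^G\,d\nu\le8s .
\]
If $\|\beta\|\le R_0$ and $\beta\notin TS_k$, then $\mathfrak n(\beta)>a_k$. Both claims follow, the second because $\sum_ka_k\one\{\mathfrak n>a_k\}\le2\mathfrak n$.
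\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}\label{sec:pfgeneral}

Write $\ell=\log N$ and $D=D(N,T)$. We may assume $T\le N$, since otherwise $\Gamma_X(s)\le N\le D$. Take $a_0=1$. Take $\kappa=2$ if $p=1$, and $\kappa=\sqrt T$ if $p\ge2$. Let $J$ be the least power of two with $\kappa^J\ge N$, so that $J\le2\ell/\log\kappa\le T^2$. We apply Lemma~\ref{lem:decomp} on $Z=(X\setminus E_0)\times[-T,T]$. Restricting to $Z$ costs at most $p+\nu\{x\in X,|y|>T\}$. Let $A\ge4$ be a constant to be chosen, and let $C_A$ denote constants depending on $p$ and $A$.

\emph{The outer part.} Let $\omega=A\kappa\log T$, and let $\mathcal H$ consist of the functions $\omega\kappa^{-k}u^\beta\one\{x\in X_k,|y|\le T\}$. By Lemma~\ref{lem:layers}, $h=f^{\rm out}/f^*$ satisfies (b) with
\[
\Lambda=16s/\omega,\qquad\alpha=p\kappa\omega,\qquad\bar\alpha=p\kappa\omega TJ\le C_AD .
\]
Here we used $\min(a^2,1)\le a$ and, for the envelope, $f^\beta\le1/2$. It follows that $b\le C\log A\log T$ and $\Lambda^2b(\alpha+b)/s\le Cs\log A/A$.

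\emph{The inner part.} Let $R_j'=TS_j\setminus TS_{j-1}$, with $S_{-1}=\emptyset$. Then
\[
f^{\rm in}=\sum_{0\le j\le k<J}\one\{x\in X_k\}\int_{R'_j}f^\beta\,dG .
\]
Partition the triangle of indices $(j,k)$ into squares $I\times I'$ as follows. Take the $J$ diagonal singletons and, for each dyadic interval of indices of length $2l\ge2$, the product of its left half with its right half. There are at most $2J/l$ squares of side $l$, and at most $2J$ in all.

Fix a square of side $l$. Its coefficient vectors lie in $TS_{\max I}$ and have $G$-mass at most $8s\kappa^{1-\min I}$. Its covariates lie outside $E_{\max I}$ and have $\lambda$-mass at most $p\kappa^{1+\max I'}$. The product of these two bounds is at most $8ps\kappa^{2l+1}$. Put
\[
\tau=(2l+1)\log\kappa+A\log T\le C_AT^2 .
\]
In the coordinates of Lemma~\ref{lem:layers}(ii), cut $TS_{\max I}$ into at most $C_A(T/\sqrt\tau)^p$ cells of diameter at most $\sqrt\tau$. On each cell, replace $f^\beta$ by its Taylor polynomial in $\tilde\beta$ of degree $r-1$, where $r=\lceil e^3\tau\rceil$. Fourier inversion gives $|\phi^{(r)}|\le\sqrt{r!}$, so the error is at most $\tau^{r/2}/\sqrt{r!}\le e^{-\tau}$. The approximants for this square span a space of dimension at most $C_A(T\sqrt\tau)^p$.

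Summing over the squares gives $f^{\rm in}/f^*=v+\xi$ on $Z$, where $v$ lies in a fixed space of dimension
\[
d\le C_AT^p\sum_{l=1,2,4,\dots,J}\frac Jl\,(l\log\kappa+\log T)^{p/2}\le C_AD .
\]
Indeed, the sum is at most $C\ell\sqrt{\log T}$ for $p=1$, at most $C\ell\Log\ell$ for $p=2$, and at most $C\ell^{p/2}$ for $p\ge3$. The errors $\xi$ have a common envelope whose $\nu$-integral is at most $2J\cdot2T\cdot8psT^{-A}\le Cs4^{-A}$. So (c) holds for large $A$, with $\Gamma(\mathcal E)\le Cs4^{-A}$.

For $s\ge D+\nu\{x\in X,|y|>T\}$, Lemma~\ref{lem:decomp} now gives
\[
\Gamma_X(s)\le\nu\{x\in X,|y|>T\}+C_A\sqrt{Ds}+Cs\sqrt{\log A/A}.
\]
Choose $A$ large in terms of $\eta$, and then $C_\eta$ large. \qed

\subsection{Proof of Proposition \ref{prop:step}}\label{sec:pfstep}

For the rest of the paper $\ell=\log N\ge\max(\ell_0,M^8)$, and $\ell_0(p)$ is taken large enough for each inequality below to hold. The next lemma bounds the envelope of a family of low-weight normal densities by the amount by which a few of them exceed the true density.

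\begin{lemma}\label{lem:tail}
Let $f$ be a mixture of $N(\theta,1)$ densities with $|\theta|\le M$. Let $\epsilon=\ell^{-1/20}$ and $N^{-2}\le w\le N^{-1/2}$. Let $\Theta\subset\R$ be bounded, and put $\bar\theta=\sup_\Theta|\theta|$. Let $\Theta_0\subseteq\Theta$ be a nonempty finite set whose maximum and minimum are within $\bar\theta/(\epsilon\ell)$ of $\sup\Theta$ and $\inf\Theta$ respectively. Then $g(y)=w\sup_\Theta\phi(y-\theta)$ satisfies
\[
\int\min(g^2/f,f)\,dy\le C\epsilon\max_{\theta\in\Theta_0}\int\big(w\phi(y-\theta)-f(y)\big)_+dy+w\exp(-\ell^{9/10}/4).
\]
\end{lemma}

\begin{proof}
Write $w=e^{-r^2/2}$, so that $\sqrt\ell\le r\le2\sqrt\ell$. Let $\mathsf c$ be the maximum on the right side. We use
\[
\phi(|y|+M)\le f(y)\le\phi((|y|-M)_+),\qquad|(\log f)'(y)+y|\le M .
\]
By symmetry it suffices to bound the integral over $y\ge0$ by $C\epsilon\mathsf c+w\exp(-\ell^{9/10}/3)$. On this half-line, $g(y)\le g_a(y):=w\phi((y-a)_+)$ with $a=(\sup\Theta)_+$.

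\emph{Case 1: $a\le(1-\epsilon)r$.} We may increase $a$ to $(1-\epsilon)r$. On $[r,\infty)$ the integrand is at most $g_a$, whose integral there is at most $we^{-\epsilon^2r^2/2}$. On $[0,r]$ the function $y^2/2-(y-a)_+^2$ increases, so $g_a^2/f\le we^{-\epsilon^2r^2+2Mr}$. The bound follows because $\epsilon^2r^2\ge\ell^{9/10}$ and $Mr\le2\ell^{5/8}$.

\emph{Case 2: $a>(1-\epsilon)r$.} At $y=(1-\epsilon)r$ we have $g_a=\phi(r)<f$. At $y=(1+\epsilon)r$ we have $g_a\ge w\phi(2\epsilon r)>f$. So $g_a(y_0)=f(y_0)$ for some $y_0$ between these points.

On $[y_0,\infty)$ we have $(\log f)'\le-r/2$, and hence $\int_{y_0}^\infty f\le2f(y_0)/r$. On $[r/2,y_0]$ we have $(\log(g_a^2/f))'\ge y-M-4\epsilon r\ge r/4$. On $[0,r/2]$ we have $g_a^2/f\le we^{-r^2/3}$. The integral over $y\ge0$ is therefore at most $6f(y_0)/r+we^{-\ell/4}$. It remains to show that $f(y_0)/r\le C\epsilon\mathsf c$.

If $\bar\theta\ge4r$, some $\theta\in\Theta_0$ has $|\theta|\ge2r$. Then $\mathsf c\ge w/2-\int_{|y|>2r}f\ge w/4\ge f(y_0)/4$, which suffices since $1/r\le\epsilon$. Otherwise some $\theta\in\Theta_0$ has $\theta\ge a-16/(\epsilon r)$. With $\zeta=(y_0-a)_+\le2\epsilon r$,
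\[
\int_{y_0}^\infty w\phi(y-\theta)\,dy\ge w\int_{\zeta+16/(\epsilon r)}^{\zeta+17/(\epsilon r)}\phi\ge\frac{e^{-35}w\phi(\zeta)}{\epsilon r}=\frac{e^{-35}f(y_0)}{\epsilon r}.
\]
Subtracting $\int_{y_0}^\infty f\le2f(y_0)/r$ gives $\mathsf c\ge cf(y_0)/(\epsilon r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Use the layers with
\begin{equation}\label{eq:param}
a_0=N^{7/8},\qquad J=\lceil\ell^{1/8}\rceil,\qquad\kappa=N^{1/(8J)},\qquad T=2\sqrt\ell .
\end{equation}
Let $X'=E_0$ and $Z=(X\setminus X')\times[-T,T]$. Then $\lambda(X')\le pN^{7/8}\le N^{9/10}$ and $\nu\{x\in X,|y|>T\}\le1$.

It suffices to treat $D_N\le s\le\ell^{p+1}$. Indeed, suppose $s=L\ell^{p+1}$ with $L>1$. By convexity, $G\mapsto G'=G^*+(G-G^*)/L$ maps $\mathcal G(s)$ into $\mathcal G(\ell^{p+1})$. Moreover $\psi(u^G)$ is a function of $\psi(u^{G'})$ with derivative $(2L+u^G-1)^2/\{L(u^G+1)^2\}\le4L$. Contraction gives $\Gamma_{X\setminus X'}(s)\le4L\,\Gamma_{X\setminus X'}(\ell^{p+1})$. By the bound at $\ell^{p+1}$, this is at most $Cs\ell^{-1/50}$.

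\emph{Normalizing the outer part.} Let $\omega=\ell^{1/40}$. For $\|\beta\|\le R_0$, let $w_k(\beta)$ be the largest number of the form $w=2^{-j}\cdot8s/a_k$, with integer $j\ge0$, such that
\begin{equation}\label{eq:weight}
\int_{x\in X_k}(wu^\beta-1)_+\,d\nu\le\omega .
\end{equation}
The left side is at most $wp\kappa a_k$, so $w_k(\beta)\ge1/(2p\kappa a_k)$. Consequently at most $CJ\log(s\kappa)\le C\ell$ pairs $(k,w)$ occur. Each satisfies $N^{-2}\le w\le N^{-1/2}$ and $w\lambda(X_k)\le8ps\kappa\le\exp(\ell^{7/8})$. Let $\mathcal H$ consist of the functions $2w_k(\beta)u^\beta\one\{x\in X_k\}$, and let $F$ be its envelope.

\emph{The envelope.} Fix a pair $(k,w)$ that occurs, let $S=\{\beta:w_k(\beta)=w\}$, and put $\eta=\ell^{-19/20}$. The unit sphere of the seminorm $\|x\|_S=\sup_S|x^\top\beta|$ has an $\eta/3$-net of size at most $C\eta^{1-p}$. For each net point $x$, choose $\beta\in S$ that maximizes $x^\top\beta$ to within $\eta/3$. Let $S'$ be the set of chosen points, or any one point of $S$ if the seminorm vanishes. For every $x$, the sets $\Theta=x^\top S$ and $\Theta_0=x^\top S'$ satisfy the condition of Lemma~\ref{lem:tail}.

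Integrate that lemma over $X_k$, bound the maximum by a sum, and use \eqref{eq:weight}. The envelope $F_{k,w}$ of this part of $\mathcal H$ satisfies
\[
\nu\min(F_{k,w}^2,1)\le C\ell^{-1/20}\omega\,|S'|+\ell^{-1}.
\]
Summing over $(k,w)$, we may take $\bar\alpha=C\omega\ell^{19p/20}\le C\ell^{p-1/40}\le s\ell^{-1/50}$. The same argument for a single $\beta$ allows $\alpha=C$. In particular $b\le C\log\ell$.

\emph{The total weight.} The function $h=f^{\rm out}/f^*$ is a mixture of members of $\mathcal H$ with total weight
\[
\sum_k\int_{(TS_k)^c}\frac{dG(\beta)}{2w_k(\beta)} .
\]
The terms with $w_k(\beta)=8s/a_k$ contribute at most $J$, by Lemma~\ref{lem:layers}(iii). For the other terms, \eqref{eq:weight} fails at $2w_k(\beta)$, and so $\omega<2w_k(\beta)\int_{x\in X_k,\,F>1}u^\beta\,d\nu$. By \eqref{eq:basic}, they contribute at most
\[
\omega^{-1}\int_{F>1}u^G\,d\nu\le(2\bar\alpha+2s)/\omega .
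\]
Since $J\le s/\omega$, we may take $\Lambda=5s/\omega$.

\emph{Conclusion.} Proposition~\ref{prop:inner} below provides (a) and (c) of Lemma~\ref{lem:decomp} for $f^{\rm in}/f^*$, with $d\le CD_N$ and $\Gamma(\mathcal E)\le1$. Thus $d'\le CD_N+Cs\ell^{-1/20}(\log\ell)^2$, and that lemma gives the result.
\end{proof}

\subsection{Approximation Result: Proposition \ref{prop:inner} and its proof}\label{sec:inner}

The inner part involves means of order $\sqrt\ell$, for which a direct Taylor expansion uses about $\ell^p$ dimensions. The following result reduces this to the order of $D_N$.

\begin{proposition}\label{prop:inner}
Consider the setting of Section~\ref{sec:pfstep}, with parameters \eqref{eq:param} and $D_N\le s\le\ell^{p+1}$. There are a linear space $V$ of dimension at most $CD_N$ and a class $\mathcal E$, with $\sup_{\mathcal E}\nu\rho(\xi)\le1$ and $\Gamma(\mathcal E)\le1$, such that $f^{\rm in}/f^*\in V+\mathcal E$ on $Z$ for every $G\in\mathcal G(s)$.
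\end{proposition}

The proof uses two lemmas. Put $m=2\lceil\ell/\log\ell\rceil$, and write $a\lesssim a'$ for $a\le\exp(C\ell^{5/8})\,a'$.

\begin{lemma}\label{lem:moments}
Let $f$ and $f_*$ be mixtures of $N(\theta,1)$ densities with mixing laws $P$ and $P_*$, where $P$ is arbitrary and $P_*[-M,M]=1$. Let $\delta^2=\int(\sqrt f-\sqrt{f_*})^2+1/N$. Then
\begin{align}
\int\min(\theta^2/m,1)^{m/2}\,dP&\lesssim\delta,\label{eq:mom1}\\
\int_{|\theta|\ge\sqrt m}\phi(y-\theta)\,dP&\lesssim\delta\sqrt{\phi(y)}+\delta^2\qquad\text{for all }y.\label{eq:mom2}
\end{align}
\end{lemma}

\begin{proof}
Let $y_1=2M+2+\sqrt{2\log(3/\delta^2)}$. Then $y_1\le C\sqrt\ell$ and $\phi(y_1)\le\delta^2\lesssim\phi(y_1)$. Since $\phi(a)\le C\int_{a-1}^{a+1}\phi$, the argument for \eqref{eq:basic} gives
\[
f(y)\le C\int_{y-1}^{y+1}f\le C\big\{\delta^2+\phi((|y|-M-1)_+)\big\}.
\]
Thus $f\lesssim\phi$ on $[-y_1,y_1]$ and $f\lesssim\delta^2$ for $|y|\ge y_1$. The same bounds hold for $f_*$. Similarly $\int_{|y|>y_1}f\le C\delta^2$.

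Let $P_0$ and $P_1$ be the restrictions of $P$ to $\{|\theta|\le y_1/2\}$ and its complement, and write $f=f_0+f_1$ accordingly. We use the identity
\begin{equation}\label{eq:ratio}
\phi(y-\theta)/\sqrt{\phi(y)}=(2\pi)^{-1/4}\exp\{\theta^2/2-(y-2\theta)^2/4\}.
\end{equation}
For $|\theta|>y_1/2$ this is monotone in $y$ on $[-y_1,y_1]$. On that interval, therefore,
\[
f_1(y)/\sqrt{\phi(y)}\le\{f(y_1)+f(-y_1)\}/\sqrt{\phi(y_1)}\lesssim\delta .
\]
It follows that $f_1\lesssim\delta\sqrt\phi+\delta^2$ everywhere, and that $P_1(\R)=\int f_1\lesssim\delta$.

For $|\theta|\le y_1/2$ and $|y|\ge y_1$, compare \eqref{eq:ratio} with its value at the nearer of $\pm y_1$. This gives
\[
(f_0+f_*)(y)/\sqrt{\phi(y)}\lesssim\delta\exp\{-(|y|-y_1)^2/4\}\qquad(|y|\ge y_1).
\]
On $[-y_1,y_1]$ we have $(f-f_*)^2/\phi\lesssim(\sqrt f-\sqrt{f_*})^2$ and $f_1^2/\phi\lesssim\delta^2$. Altogether, $\int(f_0-f_*)^2/\phi\lesssim\delta^2$.

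For $j\ge m$ we have $M^j/\sqrt{j!}\le(eM^2/m)^{m/2}\le N^{-1/2}\le\delta$. So \eqref{eq:hermite} and Cauchy--Schwarz give
\begin{equation}\label{eq:evenmom}
\int\theta^j\,dP_0\lesssim\delta\sqrt{j!}\qquad\text{uniformly over even }j\ge m .
\end{equation}
The case $j=m$, together with $P_1(\R)\lesssim\delta$, proves \eqref{eq:mom1}.

If $\sqrt m\le|\theta|\le y_1/2$, let $j\ge m$ be the even integer in $(\theta^2-2,\theta^2]$. Stirling's formula gives $e^{\theta^2/2}\le Cj^{1/4}\theta^j/\sqrt{j!}$. Summing \eqref{eq:evenmom} over the at most $C\ell$ relevant values of $j$ gives $\int_{|\theta|\ge\sqrt m}e^{\theta^2/2}dP_0\lesssim\delta$. Now \eqref{eq:mom2} follows from \eqref{eq:ratio} and the bound on $f_1$.
\end{proof}

Call a seminorm on functions \emph{monotone} if $|g|\le|g'|$ implies $\|g\|\le\|g'\|$.

\begin{lemma}\label{lem:relative}
Let $1\le\tau\le U^2$. Let $\Omega$ be a measurable space carrying measurable functions $x:\Omega\to\R^p$ and $y:\Omega\to\R$, with $\|x\|\le1$ and $|y|\le U$. Let $\|\cdot\|_\circ$ be a monotone seminorm on the bounded measurable functions on $\Omega$. There is a linear space $V$ of such functions, of dimension at most $C(U\sqrt\tau)^p$, with the following property. For every finite measure $G$ on $\{\|\beta\|\le U\}$, some $v\in V$ satisfies
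\[
|f^G-v|\le f^G\qquad\text{and}\qquad\|f^G-v\|_\circ\le CU^{3p}e^{-\tau}\|f^G\|_\circ .
\]
\end{lemma}

\begin{proof}
We may assume $\|1\|_\circ>0$. Throughout, $\beta$ lies in the ball of radius $U$. Let $r=\sqrt\tau$. At each point of $\Omega$, the function $\beta\mapsto\log f^\beta+\|\beta\|^2/2$ is convex. Its gradient $\gamma_\beta=(I-xx^\top)\beta+yx$ is $1$-Lipschitz in $\beta$ and has norm at most $2U$.

Tile $\R^p$ by cubes of diameter $r$. For each cube $Q$ that meets the ball, fix a point $\beta_Q$ of the intersection. For each cube $Q'$, with center $\gamma_{Q'}$, let $\Omega_{Q,Q'}=\{\gamma_{\beta_Q}\in Q'\}$. For fixed $Q$, these sets partition $\Omega$ into at most $CU^p$ nonempty parts. Call $(Q,Q')$ \emph{active} if some $\beta\in Q$ satisfies
\[
\|f^\beta\one_{\Omega_{Q,Q'}}\|_\circ>e^{-\tau}\|f^\beta\|_\circ .
\]

\emph{Few pairs are active.} Let $\Phi(\beta)=\log\|f^\beta\|_\circ+\|\beta\|^2/2$. Represent each active pair by $(\beta,\gamma)$, where $\beta$ is as in the definition and $\gamma=\gamma_{Q'}$. On $\Omega_{Q,Q'}$ we have $\|\gamma_\beta-\gamma\|\le2r$. Pointwise convexity and monotonicity of the seminorm give, for all $\beta'$,
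\[
\Phi(\beta')\ge\Phi(\beta)+\gamma^\top(\beta'-\beta)-2r\|\beta'-\beta\|-r^2 .
\]
Adding these inequalities for two representatives $(\beta,\gamma)$ and $(\beta',\gamma')$ yields
\[
(\gamma-\gamma')^\top(\beta-\beta')\ge-4r\|\beta-\beta'\|-2r^2 .
\]
Suppose $\beta+\gamma$ and $\beta'+\gamma'$ lie in the same cube. Then $\|\beta-\beta'\|^2\le5r\|\beta-\beta'\|+2r^2$, so $\|\beta-\beta'\|\le6r$ and $\|\gamma-\gamma'\|\le7r$. Each cube thus contains $\beta+\gamma$ for at most $C$ active pairs. Since $\|\beta+\gamma\|\le4U$, there are at most $C(U/r)^p$ active pairs.

\emph{Approximating one kernel.} For $\beta=\beta_Q+a\in Q$, on $\Omega_{Q,Q'}$ we have
\[
f^\beta=f^{\beta_Q}\,e^{(\gamma_{Q'}-\beta_Q)^\top a}\,e^\zeta,\qquad\zeta=(\gamma_{\beta_Q}-\gamma_{Q'})^\top a-(x^\top a)^2/2,\qquad|\zeta|\le\tau .
\]
On active pairs, define $v_\beta$ by replacing $e^\zeta$ with its Taylor polynomial of degree $j-1$, where $j=\lceil8\tau\rceil$. The relative error is at most $e^\tau\tau^j/j!\le e^{-\tau}$. On inactive pairs, put $v_\beta=0$. Then $|f^\beta-v_\beta|\le f^\beta$ and $\|f^\beta-v_\beta\|_\circ\le CU^pe^{-\tau}\|f^\beta\|_\circ$.

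The middle factor in the last display is a scalar, and the Taylor polynomial has degree at most $2j$ in $a$. Each active pair therefore contributes at most $C\tau^p$ dimensions. So all the $v_\beta$ lie in one space $V$ of dimension at most $C(U/r)^p\tau^p=C(U\sqrt\tau)^p$.

\emph{Integrating.} Take $v=\int v_\beta\,dG$. The map $\beta\mapsto\log f^\beta$ is $2U$-Lipschitz. Cut the ball into $CU^{2p}$ cells $I$ of diameter at most $1/U$. Then $G(I)f^\beta\le e^2f^G$ for $\beta\in I$. Hence $\int\|f^\beta\|_\circ\,dG\le CU^{2p}\|f^G\|_\circ$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
For functions on $(X\setminus E_0)\times\R$, put
\[
\|g\|_1=\iint|g|\,dy\,d\lambda,\qquad\|g\|_2^2=\iint\frac{g^2}{\phi(y)}\,dy\,d\lambda,\qquad\|g\|_\circ=\inf_{g=g_1+g_2}\big(\|g_1\|_1+\|g_2\|_2\big).
\]
The last seminorm is monotone, and the infimum may be restricted to $|g_1|,|g_2|\le|g|$. Fix $G\in\mathcal G(s)$. The spaces constructed below do not depend on $G$. Let $\delta_x$ be the quantity $\delta$ of Lemma~\ref{lem:moments} for the laws of $x^\top\beta$ under $G$ and $G^*$. Then $\int_X\delta_x^2\,d\lambda\le2s$.

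Let $m'=9(p+1)^2m$ and $U=10p^2T$. Define
\[
\Pi g(x,y)=\phi(y)\sum_{j\le m'}\frac{\He_j(y)}{j!}\int\He_j(y')g(x,y')\,dy'.
\]
For each $x$, this is an orthogonal projection in $L^2(dy/\phi)$. With $\theta=x^\top\beta$, \eqref{eq:hermite} gives
\begin{equation}\label{eq:parseval}
\int\frac{(\Pi f^\beta)^2}\phi\,dy=\sum_{j\le m'}\frac{\theta^{2j}}{j!},\qquad\int\frac{(f^\beta-\Pi f^\beta)^2}\phi\,dy=\sum_{j>m'}\frac{\theta^{2j}}{j!}.
\end{equation}
We have $\sum_{j\le m'}(C\ell)^j/j!\le(eC\ell/m')^{m'}\le N^{1/100}$. Together with \eqref{eq:hermite}, this gives
\begin{equation}\label{eq:small}
\sum_{j\le m'}\frac{U^{2j}}{j!}\le N^{1/100},\qquad\sum_{j\le m'}\sup_{|y|\le U}\frac{\He_j(y)^2}{j!}\le N^{1/100}.
\end{equation}

In the coordinates of Lemma~\ref{lem:layers}(ii), cut each $TS_k$ into at most $C(\log\ell)^{p/2}$ cells $I$ of diameter at most $\sqrt m$. Let $X_{k,I}=\{x\in X_k:\inf_{\beta\in I}|x^\top\beta|>p\sqrt m\}$, and put
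\[
f^{\rm mid}=\sum_{k,I}\one\{x\in X_{k,I}\}\int_If^\beta\,dG,\qquad f^{\rm near}=f^{\rm in}-f^{\rm mid}.
\]
The means $\theta$ occurring in $f^{\rm near}$ satisfy $|\theta|\le(p+1)\sqrt m$. Those in $f^{\rm mid}$ satisfy $p\sqrt m<|\theta|\le pT$. We treat the three terms of
\[
f^{\rm in}=\Pi f^{\rm in}+(1-\Pi)f^{\rm near}+(1-\Pi)f^{\rm mid}.
\]

\emph{Step 1: the projection.} The function $\int_{TS_0}\Pi f^\beta\,dG$ lies in the span $V_1$ of the functions $\phi(y)\He_{|\iota|}(y)x^\iota$, over multi-indices $|\iota|\le m'$. This space has dimension at most $(m'+1)^p\le CD_N$. On $X_k$, the function differs from $\Pi f^{\rm in}$ by $\int_{TS_k\setminus TS_0}\Pi f^\beta\,dG$. By Lemma~\ref{lem:layers}(iii), \eqref{eq:parseval} and \eqref{eq:small}, the difference has $\|\cdot\|_2$ norm at most $\sqrt N\cdot N^{1/200}\cdot8sN^{-7/8}\le N^{-1/4}$.

\emph{Step 2: small means.} If $|\theta|\le(p+1)\sqrt m$, then
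\[
\sum_{j>m'}\frac{\theta^{2j}}{j!}\le\min(\theta^2/m,1)^m\sum_{j>m'}(e/9)^j\le\min(\theta^2/m,1)^m\,e^{-2m}.
\]
Minkowski's inequality, \eqref{eq:parseval} and \eqref{eq:mom1} give $\|(1-\Pi)f^{\rm near}\|_2\lesssim e^{-m}\sqrt{2s}$. This norm is therefore at most $e^{-m/2}$.

\emph{Step 3: intermediate means.} Let $\bar f=f^{\rm mid}\one\{|y|\le U\}$. For $|\theta|\le pT$, \eqref{eq:ratio} gives $\int_{|y|>U}\phi(y-\theta)^2/\phi(y)\,dy\le N^{-10}$. Hence $\|(1-\Pi)(f^{\rm mid}-\bar f)\|_2\le N^{-4}$. By \eqref{eq:mom2},
\[
\|\bar f\|_\circ\lesssim\sqrt{4Us}+4Us\lesssim1 .
\]
For each $(k,I)$, apply Lemma~\ref{lem:relative} on $X_{k,I}\times[-U,U]$ to the restriction of $G$ to $I$. We use the coordinates of Lemma~\ref{lem:layers}(ii) and $\tau=\ell^{2/3}$. Summing over $(k,I)$ gives a space $V_2$ and a function $v\in V_2$ with
\[
\dim V_2\le CJ(\log\ell)^{p/2}\ell^{5p/6}\le D_N,\qquad|\bar f-v|\le\bar f,\qquad\|\bar f-v\|_\circ<\exp(-\ell^{2/3}/2).
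\]

It remains to apply $1-\Pi$ to this error, and for that we need $\bar f$ to have small mass at every $x$. Suppose $x\in X\setminus E_0$, $\|\beta\|\le R_0$ and $|x^\top\beta|>p\sqrt m$. Then $\beta/\sqrt m\notin S_0$, that is, $\lambda\{x'\in X:|x'^\top\beta|>\sqrt m\}>a_0$. By Markov's inequality and \eqref{eq:mom1}, the $G$-mass of all such $\beta$ is
\[
\lesssim a_0^{-1}\int_X\delta_{x'}\,d\lambda(x')\le N^{-7/8}\sqrt{2Ns}.
\]
Therefore $\int\bar f(x,y)\,dy\le N^{-1/4}$ for every $x$.

Write $\bar f-v=g_1+g_2$ with $|g_1|\le\bar f$ and $\|g_1\|_1+\|g_2\|_2\le\exp(-\ell^{2/3}/2)$. Then $\|(1-\Pi)g_2\|_2\le\|g_2\|_2$. By \eqref{eq:small},
\[
\|\Pi g_1\|_2^2\le N^{1/100}\int\Big(\int|g_1|\,dy\Big)^2d\lambda\le N^{1/100-1/4}\|g_1\|_1 .
\]
Hence $\|(1-\Pi)(\bar f-v)\|_\circ\le2\exp(-\ell^{2/3}/2)$.

\emph{Step 4: the remainder.} By Steps 1--3, $f^{\rm in}$ is within $\exp(-\ell^{2/3}/3)$ of $V_1+(1-\Pi)V_2$ in $\|\cdot\|_\circ$. Let $V$ be this space, divided by $f^*$ and restricted to $Z$. On $Z$ we have $\phi\lesssim f^*$. So $f^{\rm in}/f^*=v+\xi$ on $Z$, where $v\in V$ and
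\[
\|\xi\|_\nu:=\inf_{\xi=\xi_1+\xi_2}\big\{\nu|\xi_1|+(\nu\xi_2^2)^{1/2}\big\}\le\exp(-\ell^{2/3}/4).
\]
In particular $\nu\rho(\xi)\le1$. Let $\mathcal E$ be the class of these functions $\xi$.

To bound $\Gamma(\mathcal E)$, expand $\phi(y-\theta)$ about $\theta=0$ to degree $C\ell$, with error at most $N^{-2}$ for $|\theta|\le pT$. This shows that $\xi=\xi'+\xi''$, where $|\xi'|\le N^{-2}\one_Z/f^*$ and $\xi''$ lies in a fixed space $V'$ of dimension at most $\ell^C$. The envelope of $\xi'$ has $\nu$-integral at most $2T/N$, so $\|\xi''\|_\nu\le2\exp(-\ell^{2/3}/4)$.

Every function $h$ satisfies $\E|\sum_ig_ih(z_i)|\le\|h\|_\nu$. Expand $\xi''$ in an Auerbach basis of $(V',\|\cdot\|_\nu)$ modulo null functions, that is, a basis of unit vectors whose coordinate functionals have norm one. This gives
\[
\Gamma(\mathcal E)\le2T/N+2\ell^C\exp(-\ell^{2/3}/4)\le1 .\qedhere
\]
\end{proof}

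\end{document}
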